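\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\logic}{$\mathcal{L}_{LF}$}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\atm}[3]{\{#1\vdash #2:#3\}}
\newcommand{\all}[2]{\Pi\,\Gamma{:}#1.\,#2}
\newcommand{\type}{\ \mathsf{type}}
\newcommand{\Type}{\mathrm{Type}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cn}[1]{\mathtt{#1}}

\title{Transporting Theorems about LF to Strict Context Schemas:\\
A Rule That Is Complete under Signature Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorems about LF specifications usually quantify over the contexts generated by a schema, and reusing such a theorem requires moving it to another schema. Johnson and Nadathur have given a sufficient condition for this step in the logic \logic. We give a condition that comes with a converse. It is relative to a \emph{vocabulary}: two subordination-closed sets of type families that bound the negative and the positive typing judgements of the theorem, with the parameters of the source schema counted as negative. The resulting proof rule is sound for all schemas. It is complete for \emph{strict} target schemas, whose blocks can be typed and introduce each parameter through a rigid pattern occurrence. That is, when the condition fails, transportation fails for some formula with that vocabulary, in an extension of the signature that preserves subordination. No recursively enumerable condition is both sound and complete if either strictness or the extensions are given up. Checking the condition is PSPACE-complete when the target is strict and the source is a pattern schema each of whose parameters is simply typed or occurs in the declaration of a positive family. The rule properly includes that of Johnson and Nadathur provided that the types involved obey their subordination relation. We show that their rule needs such a proviso under the formation rules of \logic.
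\end{abstract}

\section{Introduction}

Rule-based systems are represented in the logical framework LF~\cite{hhp} by turning relations into dependent types and derivations into terms. When binding in the object system is represented by abstraction in LF, derivations have to be considered in non-empty contexts. These contexts are built from recurring blocks of bindings. In a specification of typing for lambda terms, for instance, each block introduces a variable together with an assumption about its type. The logic \logic~\cite{ns21,ns22}, which underlies the Adelfa proof assistant, describes the permitted blocks by a \emph{context schema} $\C$. It states theorems in the form $\all{\C}{F}$.

A lemma is often needed under a schema $\C'$ other than the schema $\C$ for which it was proved. Johnson and Nadathur~\cite{jn} call the passage from $\all{\C}{F}$ to $\all{\C'}{F}$ \emph{transportation}, and their main theorem asserts the soundness of a proof rule for it. The rule asks that each block of $\C'$ turn into a block of $\C$ when irrelevant declarations are deleted. This leaves out some ordinary situations. The block for a recursive function binds both the function and its argument, and so corresponds to two interleaved instances of the usual typing block. The existence of sums of natural numbers is unaffected by assumptions about addition, although such assumptions are relevant to its conclusion. A lemma that extends $\Gamma$ by an explicit binding admits no deletion at all.

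We ask here how far such a rule can be taken. We summarize a theorem by its \emph{vocabulary} $(S^-,S^+)$. These are two sets of type families, closed under subordination, that bound the typing judgements occurring negatively and positively in the theorem; $S^-$ also accounts for the parameters of $\C$. A context of $\C$ \emph{covers} a context of $\C'$ if it loses no binding in $S^-$ and adds none in $S^+$. Our rule asks that one generic instance of each block of $\C'$ have a cover. Generic instances are available for \emph{strict} blocks, which can be typed and whose parameters enter through rigid pattern occurrences. For other blocks the rule falls back on deletion.

The main result, Theorem~\ref{thm:main}, has three parts. The rule is sound, and it remains so when constants are added to the signature without enlarging the subordination relation. For strict target schemas it is complete: whenever it does not apply, transportation fails in such an extension for some formula with the given vocabulary. Finally, it includes every instance of the rule of~\cite{jn} in which the types obey the subordination relation used there. Example~\ref{ex:unsound} shows that the earlier rule is unsound without a proviso of this kind. We also determine the complexity of applying the new rule for a class that contains all the schemas displayed in~\cite{jn}. Lastly, we show that no effective sound rule is complete for a fixed signature or for arbitrary target schemas.

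Sections~\ref{sec:lf} and~\ref{sec:logic} recall what we need about LF, the logic and the earlier rule. Section~\ref{sec:sub} develops subsumption in terms of covers. Section~\ref{sec:rule} presents the proof rule and studies its side condition, and Section~\ref{sec:use} applies it to the situations mentioned above. Related work is discussed in the last section.

\section{Canonical LF}\label{sec:lf}

We first fix the version of LF and list its standard properties. We then describe the form of subordination that we use.

\subsection{Formation Judgements and Their Properties}

We use canonical LF as presented in~\cite[Section~2.1]{ns21}. Its kinds, types and terms are
\[
\begin{array}{lll}
K ::= \Type \mid \Pi x{:}A.K & A,B ::= P \mid \Pi x{:}A.B & P ::= a \mid P\,M\\[2pt]
M,N ::= R \mid \lambda x.M & R ::= c \mid x \mid R\,M.
\end{array}
\]
A type constant $a$ is called a \emph{family}. The \emph{head} of a type is given by $|a\,M_1\ldots M_k|=a$ and $|\Pi x{:}A.B|=|B|$. The variables bound by a context are called \emph{names}, and $\dom(H)$ is the set of names bound by $H$. We write $H\subseteq H'$ if every binding of $H$ is a binding of $H'$, in whatever order.

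The formation rules over a well-formed signature $\Sigma$ are as follows. Here $h$ is a constant, family or variable, $U$ is an atomic term or type, and $W$ is a type or kind.
\begin{gather*}
\frac{h:W\text{ is in }\Sigma\text{ or }H}{H\vdash h\Rightarrow W}\qquad
\frac{H\vdash U\Rightarrow\Pi x{:}A.W\quad H\vdash M\Leftarrow A}{H\vdash U\,M\Rightarrow W[M/x]}\\[4pt]
\frac{H\vdash R\Rightarrow P}{H\vdash R\Leftarrow P}\qquad
\frac{H,x:A\vdash M\Leftarrow B}{H\vdash\lambda x.M\Leftarrow\Pi x{:}A.B}\\[4pt]
\frac{H\vdash P\Rightarrow\Type}{H\vdash P\type}\qquad
\frac{H\vdash A\type\quad H,x:A\vdash B\type}{H\vdash\Pi x{:}A.B\type}
\end{gather*}
A context is well-formed if its names are distinct and each of its types is well-formed in the preceding bindings. The rules treat term constants and names alike, so an initial part of a context may be moved into the signature and back.

Erasing dependencies and identifying all atomic types with $o$ turns a type into its \emph{arity}. All expressions below are $\eta$-long and respect arities, and all substitutions preserve arities. Hereditary substitution is then always defined, and it satisfies the usual composition and permutation laws~\cite[Theorems~2.6, 2.8 and~2.10]{ns21}. It changes neither the $\Pi$-structure of a type nor the families in it. We write $\eta(R)$ for the $\eta$-expansion of $R$. This is $R$ itself at arity $o$, and $\lambda x.\eta(R\,\eta(x))$ otherwise.

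The first part of the next proposition is immediate from the rules. The others are the standard substitution and identity properties~\cite{hl,wcpw}.

\begin{proposition}\label{prop:lf}
\begin{enumerate}
\item Suppose that $H\vdash A\type$, $H\vdash M\Leftarrow A$ or $H\vdash R\Rightarrow A$ is derivable. Then the names in its subject ($A$, $M$ or $R$, respectively) are bound by $H$. The judgement remains derivable in any context with distinct names that has the same bindings for them.
\item If $H,x:A,H'$ is well-formed and $H\vdash M\Leftarrow A$, then $H,H'[M/x]$ is well-formed.
\item If $H$ is well-formed and $H\vdash R\Rightarrow A$, then $H\vdash\eta(R)\Leftarrow A$. Substituting $\eta(R)$ for $x$ amounts to replacing $x$ by $R$. Substituting $\lambda\vec y.M$ for $x$ in $\eta(x\,\eta(\vec y))$ gives $M$.
\end{enumerate}
\end{proposition}

A typing judgement can be used to test for a binding.

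\begin{lemma}\label{lem:eta}
If $H\vdash\eta(R)\Leftarrow A$, then $H\vdash R\Rightarrow A$. Hence a well-formed context $H$ contains $n:A$ if and only if $H\vdash A\type$ and $H\vdash\eta(n)\Leftarrow A$.
\end{lemma}

\begin{proof}
By induction on the arity of $R$, the case of $o$ being immediate. Otherwise $A=\Pi x{:}A_1.A_2$, and the induction hypothesis gives $H,x:A_1\vdash R\,\eta(x)\Rightarrow A_2$. So $R$ synthesizes a type $\Pi x{:}B_1.B_2$ such that $\eta(x)$ checks against $B_1$ and $B_2[\eta(x)/x]=A_2$. The induction hypothesis for $x$ gives $B_1=A_1$, and Proposition~\ref{prop:lf}(3) gives $B_2=A_2$. The binding for $x$ can be dropped by Proposition~\ref{prop:lf}(1). The second statement follows from the first and the same two parts of the proposition.
\end{proof}

\subsection{Subordination and Signature Extensions}

Subordination is due to Virga~\cite{virga}. As Harper and Licata~\cite{hl} do, we take every function type into account.

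\begin{definition}
Let $\preceq$ be a preorder on the families of $\Sigma$. A type \emph{obeys} $\preceq$ if $|A|\preceq|B|$ for each of its subexpressions $\Pi x{:}A.B$. A context obeys $\preceq$ if its types do. A signature obeys $\preceq$ if the types of its term constants do and, for each family $a:\Pi x_1{:}A_1.\ldots\Pi x_k{:}A_k.\Type$, every $A_i$ obeys $\preceq$ and satisfies $|A_i|\preceq a$. An \emph{extension} of $\Sigma$ is a well-formed signature that obeys $\preceq$ and is obtained by adding term constants to $\Sigma$.
\end{definition}

For any signature and any finitely many types there is a least preorder that they obey, and it is computed by a transitive closure. From Section~\ref{sec:sub} on, we fix a preorder that is obeyed by $\Sigma$ and by the types in the schemas under discussion. This places no restriction on the signature or the schemas.

A set $S$ of families is \emph{closed} if $a\preceq b$ and $b\in S$ imply $a\in S$. A type is \emph{over} $S$ if all its families belong to $S$. Every family in a type that obeys $\preceq$ is below the head, so such a type is over a closed set as soon as its head is in that set. We write $H|_S$ for the subsequence of the bindings of $H$ whose types have their heads in $S$.

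\begin{lemma}\label{lem:support}
Let $\Sigma$ obey $\preceq$, let $S$ be closed, and let $A$ and all the types in $H|_S$ be over $S$. If $H\vdash A\type$ or $H\vdash M\Leftarrow A$, then every name and term constant in the subject has a type whose head is in $S$. In particular, if $H$ is well-formed and obeys $\preceq$, then $H|_S$ is well-formed.
\end{lemma}

\begin{proof}
By induction on the subject. The rules for $\lambda$ and $\Pi$ add a binding over $S$, so they preserve the assumption on $H$. If $h\,M_1\ldots M_k$ checks against an atomic type over $S$, then the type of $h$ has its head in $S$ and is therefore over $S$. Each $M_i$ is thus checked against a type over $S$. The same is true of the arguments of a family $a\in S$, since the argument types in its kind are over $S$. The last statement follows with Proposition~\ref{prop:lf}(1).
\end{proof}

\section{Formulas About LF Judgements}\label{sec:logic}

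We now recall the logic in the form used in~\cite{jn}, and then the transportation rule given there.

\subsection{Schemas, Formulas and Validity}

A \emph{block schema}, or block, has the form
\[
\{X_1:\alpha_1,\ldots,X_k:\alpha_k\}\,(y_1:A_1,\ldots,y_m:A_m).
\]
The $X_i$ are its \emph{parameters} and the $\alpha_i$ are their arities, which we usually omit. The type $A_j$ may mention the constants of $\Sigma$, the parameters and $y_1,\ldots,y_{j-1}$. An instance of the block replaces the $y_j$ by names and the parameters by terms that have no free variables other than names. (Names are the nominal constants of \logic; there are infinitely many of each arity.) A \emph{context schema} is a finite list of blocks, and its instances are the concatenations of zero or more instances of its blocks. Instances need not be well-formed, and may even bind a name twice. They are closed under permutations of names that preserve arities. The schema $\C_0=\{\}()$ has only the empty instance.

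Formulas are built from $\top$, $\bot$ and atoms $\atm{G}{M}{A}$ using $\wedge$, $\vee$, $\supset$, the term quantifiers $\forall x{:}\alpha$ and $\exists x{:}\alpha$, and the context quantifier $\Pi\,\Gamma{:}\C$. In an atom, $G$ is a list of bindings for names, possibly preceded by a context variable. A closed formula may contain names. A closed atom is valid if $G$ is well-formed, $G\vdash A\type$ and $G\vdash M\Leftarrow A$. The connectives are classical. Term quantifiers range over all closed terms of the given arity, which may also contain names, and $\Pi\,\Gamma{:}\C$ ranges over all instances of $\C$. We write sequents as $\Omega\longrightarrow F$, leaving their declarations of names and variables implicit. A sequent is valid if each of its closed instances has a valid conclusion or an invalid assumption.

We single out a context variable $\Gamma$ and write $F[G]$ for the result of replacing it by $G$. A \emph{$\Gamma$-atom} of $F$ is an occurrence of an atom $\atm{\Gamma,E}{M}{A}$ in which $\Gamma$ is free. The list $E$ of \emph{explicit bindings} may be empty. The types of the atom are $A$ and those in $E$. An occurrence is \emph{negative} if it lies in the antecedents of an odd number of implications, and \emph{positive} otherwise. We write $F^\bot$ for $F$ with all its $\Gamma$-atoms replaced by $\bot$. If $\Gamma$ is the only free variable of $F$, then
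\begin{equation}\label{eq:ill}
\text{for ill-formed $G$, the formula $F[G]$ is valid if and only if $F^\bot$ is.}
\end{equation}

\subsection{Transportation by Deletion}\label{ssec:jn}

Johnson and Nadathur use the least preorder that places the heads of the outermost argument types of each declaration in $\Sigma$ below the family declared or constructed. Their Theorem~5.2 allows $\all{\C'}{F}$ to be inferred from $\all{\C}{F}$ under two conditions.
\begin{enumerate}
\item[(J1)] Each block of $\C'$ becomes a block of $\C$ after a renaming of variables and the deletion of some declarations. The head of a deleted declaration must not be below the head of any type declared in $\C$, or of the type of any $\Gamma$-atom. Nothing may be deleted if some $\Gamma$-atom has an explicit binding.\footnote{We read this condition as their proofs use it: it refers to the whole of $\C$, and corresponding variables have the same arity.}
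\item[(J2)] $F$ passes a structural test which guarantees that its closed instances are valid for ill-formed $\Gamma$. In our notation, the test guarantees that all closed instances of $F^\bot$ are valid.
\end{enumerate}
Their proof appeals to the strengthening theorem of~\cite{hl}. In that work, obeying the subordination relation is part of being a well-formed type. The formation rules of \logic\ omit this requirement~\cite[Section~2.1]{ns21}, and the omission matters.

\begin{example}\label{ex:unsound}
The signature of~\cite[Figure~2]{jn} has a type $\cn{nat}$ with constructors $\cn z$ and $\cn s$, a type $\cn{tm}$ of lambda terms, and families $\cn{plus}:\cn{nat}\to\cn{nat}\to\cn{nat}\to\Type$ and $\cn{size}:\cn{tm}\to\cn{nat}\to\Type$. Its preorder is generated by $\cn{nat}\preceq\cn{plus}\preceq\cn{size}$ and $\cn{tm}\preceq\cn{size}$. Let
\begin{align*}
\C_{\cn{size}}&=\{\}(x:\cn{tm},\,y:\cn{size}\ x\ (\cn s\ \cn z)),\\
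F&=\forall M{:}o.\ \atm{\Gamma}{\lambda f.f\,M}{(\cn{tm}\to\cn{nat})\to\cn{nat}}\supset\atm{\cdot}{M}{\cn{tm}}.
\end{align*}
The only $\Gamma$-atom has head $\cn{nat}$ and is the antecedent, so (J1) and (J2) hold for the source $\C_0$ and the target $\C_{\cn{size}}$. The formula $\all{\C_0}{F}$ is valid. The formula $\all{\C_{\cn{size}}}{F}$ is not, as we see by taking one block for $\Gamma$ and its first name for $M$.
\end{example}

We therefore compare our rule with those instances of theirs in which the signature, the schemas and the types of the $\Gamma$-atoms obey their preorder.

\section{Subsumption Through Covers}\label{sec:sub}

We proceed in three steps. We first determine exactly when the instances of $\C$ can stand in for a given context, for all formulas with a given vocabulary. We then construct a most general instance of a strict block. Finally, we show that it is enough to consider these instances one at a time. Everything in the first subsection applies to any extension of $\Sigma$ as well as to $\Sigma$ itself.

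\subsection{Covering a Context}

\begin{definition}\label{def:voc}
A \emph{vocabulary} is a pair $V=(S^-,S^+)$ of closed sets. It is a vocabulary \emph{for} $\C$ if, whenever $a\,M_1\ldots M_k$ occurs in $\C$ and $M_i$ contains a parameter, the head of the $i$th argument type in the kind of $a$ belongs to $S^-$.
\end{definition}

The last requirement treats the parameters of $\C$ as universally quantified variables whose typing is assumed. It is vacuous if $\C$ has no parameters.

Explicit bindings need some care, since they can detect an otherwise irrelevant name. The formula $\atm{\Gamma}{\cn z}{\cn{nat}}\supset\atm{\Gamma,n:\cn{nat}}{\cn z}{\cn{nat}}$ is valid for the empty context but not for $n:\cn{tm}$. Such a clash is harmless if it also falsifies a hypothesis. We call a $\Gamma$-atom $D$ a \emph{guard} of an occurrence in $F$ if that occurrence lies within the consequent of a positive subformula $D\supset F_1$.

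\begin{definition}
A formula \emph{fits} $V$ if the following hold.
\begin{enumerate}
\item The types of its negative $\Gamma$-atoms are over $S^-$, and those of its positive $\Gamma$-atoms are over $S^+$.
\item Either $S^-$ contains all families, or every name that is explicitly bound in a positive $\Gamma$-atom is explicitly bound in one of the guards of that atom.
\end{enumerate}
\end{definition}

For any $F$ and $\C$ there is a least vocabulary for $\C$ that $F$ fits, and it can be read off from the two definitions.

\begin{definition}
We write $G\sqsubseteq_V G'$ if $G'|_{S^-}\subseteq G$ and $G|_{S^+}\subseteq G'$. A \emph{$\C$-cover} of a well-formed context $G'$ is a well-formed instance $G$ of $\C$ such that $G\sqsubseteq_V G'$.
\end{definition}

A permutation of names that fixes $\dom(G')$ pointwise takes covers of $G'$ to covers of $G'$. We may therefore choose the names in $\dom(G)\setminus\dom(G')$ away from any finite set.

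\begin{lemma}\label{lem:preserve}
Let $F$ fit $V$ and have no free variable other than $\Gamma$. Let $G$ and $G'$ be well-formed contexts that obey $\preceq$, with $G\sqsubseteq_V G'$. Suppose that no name in $\dom(G)\setminus\dom(G')$ occurs in $F$. If $F[G]$ is valid, then so is $F[G']$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:support} and Proposition~\ref{prop:lf}(1), applied to each type in $E$, to $A$ and to $M$, give the following fact.
\begin{quote}
$(*)$ Let $H$ and $H'$ be well-formed and obey $\preceq$, and let $H|_S\subseteq H'$ for a closed set $S$. Let $A$ and the types in $E$ be over $S$, and let $\dom(E)\cap\dom(H')=\emptyset$. If $\atm{H,E}{M}{A}$ is valid, then so is $\atm{H',E}{M}{A}$.
\end{quote}
Consider the subformula occurrences $F_0$ none of whose guards explicitly binds a name in $\dom(G')$. We prove the following by induction on $F_0$, for every closed instantiation of its variables other than $\Gamma$: if $F_0$ is positive, the validity of $F_0[G]$ implies that of $F_0[G']$, and if $F_0$ is negative, the converse holds. The lemma is the case $F_0=F$.

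Let $F_0$ be a negative atom $\atm{\Gamma,E}{M}{A}$ that is valid for $G'$. Then $\dom(E)$ is disjoint from $\dom(G')$, and hence from $\dom(G)$ by the assumption on names. We apply $(*)$ with $S^-$.

Let $F_0$ be a positive atom of this form that is valid for $G$. If $S^-$ contains all families, then $\dom(G')\subseteq\dom(G)$, and $\dom(G)$ is disjoint from $\dom(E)$. Otherwise every name in $\dom(E)$ is bound in a guard. In both cases $\dom(E)$ is disjoint from $\dom(G')$, and we apply $(*)$ with $S^+$.

Let $F_0$ be a positive implication whose antecedent is a $\Gamma$-atom that explicitly binds a name in $\dom(G')$. This antecedent is invalid for $G'$, so $F_0[G']$ is valid.

In every other compound case the induction hypothesis applies to the immediate subformulas. The claim then follows from the meaning of the connectives and the fact that the ranges of the quantifiers do not depend on $\Gamma$. Formulas in which $\Gamma$ is not free are unaffected.
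\end{proof}

Conversely, the absence of a cover can be expressed by a formula. The construction is in the style of Robinson's method of diagrams. The logic has no equality, so we use atoms with the fixed context $G'$ to say that a binding is not in $G'$.

\begin{lemma}\label{lem:separate}
Let $G'$ be a well-formed context that obeys $\preceq$ and has no $\C$-cover. Then there is a formula $F$ that fits $V$ and has no free variable other than $\Gamma$, such that $F^\bot$ and $\all{\C}{F}$ are valid but $F[G']$ is not.
\end{lemma}

\begin{proof}
For a declaration $y:B$ in a block of $\C$, let $\vec u$ be the free variables of $B$, let $w$ be a new variable with the arity of $B$, and put
\[
N_B=\exists\vec u.\,\exists w.\ \atm{\Gamma}{\eta(w)}{B}\wedge\bigl(\atm{G'}{\eta(w)}{B}\supset\bot\bigr).
\]
Reading an empty disjunction as $\bot$, let
\[
F=\Bigl(\bigwedge_{n:A\text{ in }G'|_{S^-}}\atm{\Gamma}{\eta(n)}{A}\Bigr)\supset\bigvee_{y:B\text{ in }\C,\ |B|\in S^+}N_B .
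\]
This formula fits $V$. The conjunction is not empty, since otherwise the empty context would be a cover. Hence $F^\bot$ is valid. For $G'$, the antecedent is valid by Lemma~\ref{lem:eta} and each $N_B$ is contradictory, so $F[G']$ is invalid.

Let $G$ be an instance of $\C$ for which the antecedent is valid. Then $G$ is well-formed, and $G'|_{S^-}\subseteq G$ by Lemma~\ref{lem:eta}. As $G$ is not a cover, some binding $n:A$ of $G|_{S^+}$ is not in $G'$. This binding instantiates a declaration $y:B$ with $|B|\in S^+$. Choose $\vec u$ so that $B$ becomes $A$, and take $\eta(n)$ for $w$. Lemma~\ref{lem:eta}, applied to $G$ and to $G'$, shows that $N_B[G]$ is valid.
\end{proof}

\begin{definition}
$\C$ \emph{transports} to $\C'$ at $V$ over a signature if, over that signature, the validity of $\all{\C}{F}$ and of $F^\bot$ implies that of $\all{\C'}{F}$, for every $F$ that fits $V$ and has no free variable other than $\Gamma$.
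\end{definition}

\begin{theorem}\label{thm:cover}
$\C$ transports to $\C'$ at $V$ if and only if every well-formed instance of $\C'$ has a $\C$-cover.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:separate}. For sufficiency, let $G'$ be an instance of $\C'$. If it is ill-formed, we use~\eqref{eq:ill}. Otherwise we choose a cover whose additional names do not occur in $F$ and use Lemma~\ref{lem:preserve}.
\end{proof}

\subsection{The Generic Instance of a Block Schema}

The parameters of a block carry only arities, and their values may mention the names bound by the block itself. To obtain a most general well-formed instance, we need to recover their LF types. For this we use strict occurrences in the sense of Pfenning and Sch\"urmann~\cite{ps98}. Up to a permutation of names, we may identify the variables $y_j$ of a block with the distinct names that replace them.

\begin{definition}
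An occurrence of a parameter $X$ in a type is \emph{strict} if it is not inside an argument of a parameter and its own arguments are $\eta(z_1),\ldots,\eta(z_r)$, for distinct variables $z_i$ bound within that type. A block is \emph{strict} if it is equipped with a \emph{typing}. This is a well-formed context
\[
T=\Xi_1,\,y_1:A_1,\,\ldots,\,\Xi_m,\,y_m:A_m
\]
that obeys $\preceq$, in which the $\Xi_j$ declare the parameters with types of the right arities, and in which each parameter declared in $\Xi_j$ has a strict occurrence in $A_j$. A schema is strict if all its blocks are.
\end{definition}

For example, $\{M\}(x:\cn{tm},\,y:\cn{size}\ M\ \cn z)$ has the typing $x:\cn{tm},\,M:\cn{tm},\,y:\cn{size}\ M\ \cn z$. The next lemma is a form of the known principle that strict occurrences make type checks redundant~\cite{sn13}.

\begin{lemma}\label{lem:strict}
Let $\theta$ instantiate the parameters of a block with typing $T$, over any extension. Let $H$ be a context with distinct names that contains $y_i:A_i\theta$ for all $i<j$, and suppose that $H\vdash A_j\theta\type$. If $X:B$ is in $T$ and $X$ has a strict occurrence in $A_j$, then $H\vdash\theta X\Leftarrow B\theta$.
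\end{lemma}

\begin{proof}
We descend towards the occurrence in the derivations of $T\vdash A_j\type$ and $H\vdash A_j\theta\type$ together. We claim that when the first is at a judgement in a context $T,L$, the second is at the image of this judgement under $\theta$, in the context $H,L\theta$.

The rules are syntax-directed, so this is clear at binders. At an application on the path, the head is a constant, a family, some $y_i$ with $i<j$, or a variable of $L$. Its classifier in the second derivation is the image of its classifier in the first. The type against which an argument is checked is obtained from this classifier by substituting the earlier arguments, and this substitution permutes with $\theta$. This proves the claim.

Write $\theta X=\lambda z_1\ldots\lambda z_r.N$. The descent ends at judgements
\[
T,L\vdash X\,\eta(z_1)\ldots\eta(z_r)\Leftarrow P\qquad\text{and}\qquad H,L\theta\vdash N\Leftarrow P\theta.
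\]
Let $B_i$ be the type of $z_i$ in $L$. By Lemma~\ref{lem:eta}, the first judgement forces $B=\Pi z_1{:}B_1.\ldots\Pi z_r{:}B_r.P$. No variable of $L$ other than the $z_i$ occurs in $N$. By Proposition~\ref{prop:lf}(1), the second judgement therefore holds in $H,z_1:B_1\theta,\ldots,z_r:B_r\theta$. The rule for $\lambda$ completes the proof.
\end{proof}

We now replace each parameter by a new constant that is raised~\cite{miller} over the earlier names on which the parameter could depend.

\begin{definition}
Given a strict block, we build a signature $\Sigma^*$ and a substitution $\theta^*$ by going through its typing from left to right. For $X:B$ in $\Xi_j$, let $D_X$ consist of the bindings $y_i:A_i\theta^*$ with $i<j$ and $|A_i|\preceq|B|$, and let $\vec y$ list their names. We add a new constant and define $\theta^*X$ by
\[
c_X:\Pi D_X.\,B\theta^*,\qquad\theta^*X=\eta(c_X\,\eta(\vec y)).
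\]
The \emph{generic instance} of the block is $G^*=y_1:A_1\theta^*,\ldots,y_m:A_m\theta^*$.
\end{definition}

\begin{lemma}\label{lem:generic}
$\Sigma^*$ is an extension of $\Sigma$, and $G^*$ is well-formed over it. If $G^*$ has a $\C$-cover over $\Sigma^*$, then every well-formed instance of the block over any extension $\Sigma'$ has a $\C$-cover over $\Sigma'$.
\end{lemma}

\begin{proof}
We use the subscript $<j$ for the first $j-1$ bindings of an instance. For the first statement we proceed along the typing. Let $X:B$ be in $\Xi_j$, and suppose that the values given to the earlier parameters are well-typed. By Proposition~\ref{prop:lf}(2), $G^*_{<j}$ is well-formed and $G^*_{<j}\vdash B\theta^*\type$. Apply Lemma~\ref{lem:support} with the closed set $S_X=\{a\mid a\preceq|B|\}$. It shows that $D_X=G^*_{<j}|_{S_X}$ is well-formed and that $D_X\vdash B\theta^*\type$. The type of $c_X$ is therefore well-formed, and it obeys $\preceq$ by construction. Proposition~\ref{prop:lf}(3) gives $G^*_{<j}\vdash\theta^*X\Leftarrow B\theta^*$, which continues the induction.

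Now let $G'=y_1:A_1\theta,\ldots,y_m:A_m\theta$ be well-formed over $\Sigma'$. For $X:B$ in $\Xi_j$, Lemma~\ref{lem:strict} gives $G'_{<j}\vdash\theta X\Leftarrow B\theta$. By Lemma~\ref{lem:support}, the names in $\theta X$ are among the names $\vec y$ of $D_X$. Regard the $c_X$ as variables, and let $\sigma$ send $c_X$ to $\lambda\vec y.\theta X$. Then $(\theta^*X)\sigma=\theta X$ for every parameter $X$. It follows that
\[
G^*\sigma=G',\qquad D_X\sigma=G'_{<j}|_{S_X},\qquad B\theta^*\sigma=B\theta .
\]
By Proposition~\ref{prop:lf}(1), $\sigma c_X$ checks against $(\Pi D_X.B\theta^*)\sigma$ in the empty context.

Let $G$ be a cover of $G^*$. Applying Proposition~\ref{prop:lf}(2) once for each $c_X$ shows that $G\sigma$ is well-formed over $\Sigma'$. It is an instance of $\C$, because $\C$ does not mention the $c_X$. Since $\sigma$ preserves heads and equalities between bindings, $G\sigma\sqsubseteq_V G^*\sigma=G'$.
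\end{proof}

\subsection{Subsumption Between Context Schemas}

\begin{definition}\label{def:sub}
Let $V$ be a vocabulary for $\C$. We say that $\C$ \emph{subsumes} $\C'$ at $V$, and write $\C\succcurlyeq_V\C'$, if each block of $\C'$ satisfies one of the following conditions.
\begin{enumerate}
\item[(G)] It is strict, and its generic instance has a $\C$-cover over $\Sigma^*$.
\item[(D)] Deleting its declarations whose heads are outside $S^-$ leaves either nothing or, up to a renaming that preserves arities, the declarations of a block of $\C$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:oneblock}
If a block satisfies (G) or (D), then over every extension each of its well-formed instances has a $\C$-cover. In particular, (D) implies (G) for strict blocks.
\end{lemma}

\begin{proof}
For (G) this is Lemma~\ref{lem:generic}. Under (D), let $G'$ be a well-formed instance. Then $G'|_{S^-}$ is an instance of $\C$, it is well-formed by Lemma~\ref{lem:support}, and $G'|_{S^-}\sqsubseteq_V G'$.
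\end{proof}

It remains to join the covers of successive blocks. The danger is that the cover of a later block mentions a name that the cover of an earlier block has dropped. The requirement on parameters in Definition~\ref{def:voc} rules this out.

\begin{theorem}\label{thm:sub}
Let $V$ be a vocabulary for $\C$. If $\C\succcurlyeq_V\C'$, then $\C$ transports to $\C'$ at $V$ over every extension of $\Sigma$. If $\C'$ is strict, the converse holds as well.
\end{theorem}

\begin{proof}
The converse follows from Theorem~\ref{thm:cover}, since each generic instance is a well-formed instance of $\C'$ over an extension.

For the direct statement, let $G'$ be a well-formed instance of $\C'$ over an extension $\Sigma'$. By Theorem~\ref{thm:cover}, it is enough to find a cover. We use induction on the number of block instances in $G'$. The empty context covers itself.

Let $G'=G_1',G_2'$, where $G_2'$ is an instance of one block. Let $G_1$ be a cover of $G_1'$ whose additional names do not occur in $G'$. Moving $G_1'$ into the signature produces an extension of $\Sigma$ over which $G_2'$ is well-formed. By Lemma~\ref{lem:oneblock}, $G_2'$ has a cover $G_2$ over that extension. We choose its additional names away from $G'$ and $G_1$. Moving $G_1'$ back, we find that $G_2$ is an instance of $\C$ over $\Sigma'$ and that $G_1',G_2$ is well-formed.

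The context $G_1,G_2$ is an instance of $\C$, it has distinct names, and $G_1,G_2\sqsubseteq_V G'$. To see that it is well-formed, let $n$ be a name of $G_1'$ that occurs in a type in $G_2$. This occurrence comes from the value of a parameter. It therefore lies in the instance of an argument $M_i$ of an atomic type in $\C$, where $M_i$ contains a parameter. In the derivation showing that $G_1',G_2$ is well-formed, this argument is checked in a context that obeys $\preceq$. By Definition~\ref{def:voc}, it is checked against a type over $S^-$. Lemma~\ref{lem:support} then places the binding for $n$ in $G_1'|_{S^-}$, and hence in $G_1$. By Proposition~\ref{prop:lf}(1), every type in $G_2$ remains well-formed when $G_1'$ is replaced by $G_1$.
\end{proof}

\section{Transporting Theorems by Subsumption}\label{sec:rule}

We now turn subsumption into a proof rule. We first settle what the rule must ask about ill-formed contexts, then state the main theorem, and finally consider how the side condition can be checked.

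\subsection{Ill-formed Instances}

\begin{lemma}\label{lem:ill}
If $\C$ has a non-empty block and the closed formula $\all{\C}{F}$ is valid, then $F^\bot$ is valid.
\end{lemma}

\begin{proof}
Let $G$ be an instance of that block. Then $G,G$ is an ill-formed instance of $\C$, and~\eqref{eq:ill} applies.
\end{proof}

Applied to the source schema, the lemma shows that a condition such as (J2) is needed only when all the blocks of $\C$ are empty. Applied to a target schema with a non-empty block, it shows that nothing weaker than $F^\bot$ will do in that case.

\subsection{The Proof Rule}

The rule is the following, where $V$ is any vocabulary for $\C$ that $F$ fits:
\[
\frac{\Omega\longrightarrow\all{\C}{F}\qquad\Omega\longrightarrow F^\bot\qquad\C\succcurlyeq_V\C'}{\Omega\longrightarrow\all{\C'}{F}}\ \ \mathsf{transport}
\]
The second premise is omitted if $\C$ has a non-empty block. For strict $\C'$ it is enough to try the least vocabulary, since a cover remains a cover when $S^-$ and $S^+$ shrink.

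\begin{theorem}\label{thm:main}
Let $\Sigma$, $\C$ and $\C'$ obey $\preceq$.
\begin{enumerate}
\item The rule $\mathsf{transport}$ is sound over $\Sigma$ and over every extension of $\Sigma$.
\item Let $V$ be a vocabulary for $\C$, let $\C'$ be strict, and suppose that $\C\succcurlyeq_V\C'$ fails. Then there are an extension of $\Sigma$ and a formula $F$ over it that fits $V$, such that $\all{\C}{F}$ and $F^\bot$ are closed and valid while $\all{\C'}{F}$ is invalid. The extension adds one constant for each parameter of a single block of $\C'$. In particular, it is $\Sigma$ itself if $\C'$ has no parameters.
\item Suppose that $\preceq$ is the preorder of Johnson and Nadathur and that the types of the $\Gamma$-atoms of $F$ also obey it. If (J1) and (J2) hold, then $F$ fits a vocabulary $V$ for $\C$ such that $\C\succcurlyeq_V\C'$, and the second premise is valid.
\end{enumerate}
\end{theorem}

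\begin{proof}
For (1), take a closed instance of the conclusion whose assumptions are valid. The instantiation changes neither the polarities, the families nor the explicitly bound names of the $\Gamma$-atoms. So the resulting instance $F_1$ of $F$ fits $V$. The premises, with Lemma~\ref{lem:ill} if the second is omitted, show that $\all{\C}{F_1}$ and $F_1^\bot$ are valid. By Theorem~\ref{thm:sub}, so is $\all{\C'}{F_1}$.

For (2), the generic instance of some block has no cover over $\Sigma^*$. We apply Lemma~\ref{lem:separate} to it over $\Sigma^*$.

For (3), let $S$ be the set of all families if some $\Gamma$-atom has an explicit binding. Otherwise let $S$ be the least closed set that contains the heads of the types declared in $\C$ and of the types of the $\Gamma$-atoms. All these types obey $\preceq$, so they are over $S$. Hence $F$ fits $V=(S,S)$. Since $\Sigma$ obeys $\preceq$, this is also a vocabulary for $\C$. In (J1), the deleted declarations have heads outside $S$. The retained ones occur in $\C$ and so have heads in $S$. Every block of $\C'$ therefore satisfies (D). The second premise is valid by (J2).
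\end{proof}

Part (2) identifies the rule as the strongest of its kind. Suppose that a condition on $\C$, a strict $\C'$ and a vocabulary $V$ for $\C$ justifies the inference for all formulas that fit $V$, and continues to do so over extensions. Then that condition implies $\C\succcurlyeq_V\C'$. Part (2) does not say that every individual formula that can be transported is recognized by the rule.

\subsection{Deciding Subsumption}

A cover is a finite object that can be verified by type checking, so subsumption is recursively enumerable. To decide it, we must bound the number of blocks in a cover and find values for their parameters.

A \emph{pattern schema} is a strict schema in which all occurrences of parameters are strict. A parameter is \emph{exposed} if it occurs in a declaration whose head is in $S^+$. A family $a$ is \emph{simple} if every $b\preceq a$ has kind $\Type$. The simple families form a closed set, and the types over this set, which contain no terms, are called simple. In the next theorem the input consists of $\Sigma$, $\preceq$, $V$ and the two schemas with their typings, all assumed to be well-formed.

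\begin{theorem}\label{thm:decide}
Let $\C'$ be strict, and let $\C$ be a pattern schema each of whose parameters is exposed or has a simple type. Deciding $\C\succcurlyeq_V\C'$ is PSPACE-complete. If all the parameters of $\C$ are exposed, it is NP-complete, and it is NP-hard already for schemas without parameters.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:oneblock}, we only need to test (G). Applying $\theta^*$ replaces each $X$ by $c_X\,\eta(\vec y)$, so $\Sigma^*$ and $G^*$ can be computed in polynomial time.

\emph{The structure of a cover.} Let $G$ be a cover of $G^*$. Call a binding \emph{essential} if it is in $G|_{S^+}$ or in $G^*|_{S^-}$. Essential bindings belong to both contexts. By Lemma~\ref{lem:support}, applied in $G$ and in $G^*$ respectively, their types mention only the names of essential bindings.

Call a parameter of a block instance in $G$ \emph{fixed} if it occurs in a declaration whose instance is essential, and \emph{loose} otherwise. The value of a fixed parameter is an abstraction of the subterm at its strict occurrence, so it mentions only essential names. A loose parameter is not exposed, and so it has a simple type. By Lemmas~\ref{lem:strict} and~\ref{lem:support}, its value is a well-typed term built from constants and earlier names of simple types.

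\emph{The size of a cover.} Choose $G$ with the fewest block instances. Suppose that $G=H,D,H'$, where $D$ is a block instance with no essential binding, and every simple type assigned in $D$ is already assigned in $H$. The names of $D$ occur in $H'$ only through the values of loose parameters, so only those with simple types occur there. By Proposition~\ref{prop:lf}(1), the other bindings of $D$ can be removed. By Proposition~\ref{prop:lf}(2) and~(3), each remaining name of $D$ can be replaced by a name of the same type from $H$. The result is a well-formed instance of $\C$ with the same essential bindings. It is thus a smaller cover, which is a contradiction.

Hence every block instance in $G$ contains an essential binding or the first binding of some simple type. Simple types in $G$ occur literally in $\C$. So $G$ has at most $m+d$ block instances, where $m$ is the length of $G^*$ and $d$ is the number of declarations in $\C$. We may also rename its inessential names away from $G^*$.

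\emph{The algorithm.} Guess a sequence of at most $m+d$ blocks of $\C$. Mark some of their declarations, including all those with heads in $S^+$. Guess an injection from the marked declarations to the bindings of $G^*$ whose range includes $G^*|_{S^-}$. Give the marked declarations the names of their images, and give the others new names. Then check the following.
\begin{enumerate}
\item[(a)] The images mention only marked names, and they match the marked declarations under one assignment of values to the parameters of each block instance.
\item[(b)] If a parameter from $\Xi_j$ receives a value in (a), this value mentions only names that precede the corresponding $y_j$.
\item[(c)] Every other parameter from $\Xi_j$ has a type, necessarily simple, that is inhabited by a term built from the simply typed constants of $\Sigma^*$ and the simply typed names that precede $y_j$.
\end{enumerate}
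A smallest cover passes these checks when its essential bindings are marked.

Conversely, suppose that the checks succeed, and choose canonical inhabitants in (c). We obtain an instance $G$ of $\C$ with $G\sqsubseteq_V G^*$. Its names are distinct, and each of its types mentions only earlier names. The type of a marked binding is well-formed in $G^*$ and mentions only marked names. By Proposition~\ref{prop:lf}(1), it is well-formed in the part of $G$ that precedes it. By Lemma~\ref{lem:strict}, the values found in (a) are therefore well-typed. By (b) and Proposition~\ref{prop:lf}(1), they are well-typed at the places where the typing declares their parameters. The same holds for the values chosen in (c). Applying Proposition~\ref{prop:lf}(2) along the typing of each block in turn shows that $G$ is well-formed.

All occurrences of parameters are strict, so (a) is a traversal that reads off and compares subterms. Thus (a) and (b) take polynomial time. Check (c) is inhabitation in the simply typed lambda calculus, which is PSPACE-complete~\cite{statman}. It is vacuous if all parameters are exposed. This gives both upper bounds.

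\emph{NP-hardness.} It is NP-complete to decide whether $\{1,\ldots,k\}$ can be partitioned into sets from a given collection~\cite{karp}. Take families $a_1,\ldots,a_k$ of kind $\Type$, and let $S^-$ and $S^+$ contain all of them. Let $\C'$ have the single block $(x_1:a_1,\ldots,x_k:a_k)$. Let $\C$ have a block $(x_i:a_i)_{i\in Y}$ for each set $Y$ in the collection. A cover contains each binding of the target exactly once and contains nothing else. So a cover exists exactly when a partition does.

\emph{PSPACE-hardness.} Let $A$ be a closed well-formed type over a signature $\Sigma_0$. Add the families $u:\Type$ and $q:A\to\Type$, and take the least preorder that the resulting signature obeys. Let $S^-$ contain all families except $q$, and let $S^+=\{u\}$. Put
\[
\B_A=\{X\}(x:u,\,y:q\ \eta(X)),
\]
with the typing $x:u,\,X:A,\,y:q\ \eta(X)$. Since $u\not\preceq|A|$, Lemma~\ref{lem:support} shows that the value of $X$ in the first block of a well-formed instance contains no names. Hence the schema $\B_A$ has a non-empty well-formed instance exactly when $A$ is inhabited over $\Sigma_0$. It follows that $\B_A\succcurlyeq_V\{\}(x:u)$ holds exactly when $A$ is inhabited. Taking $\Sigma_0$ to consist of families of kind $\Type$ gives a reduction from simply typed inhabitation.
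\end{proof}

The next theorem explains the condition on parameters in Theorem~\ref{thm:decide}. It also explains the use of extensions and of strictness in Theorem~\ref{thm:main}(2).

\begin{theorem}\label{thm:limits}
In each of the following problems, the signature, the preorder and the vocabulary are part of the input.
\begin{enumerate}
\item Subsumption between arbitrary pattern schemas is undecidable.
\item Whether $\C_0$ transports to a pattern schema over $\Sigma$ alone is not recursively enumerable.
\item Whether $\C_0$ transports to an arbitrary schema over every extension of $\Sigma$ is not recursively enumerable.
\end{enumerate}
\end{theorem}

\begin{proof}
Inhabitation in LF is recursively enumerable and undecidable~\cite{bs}. The last construction in the previous proof therefore gives (1). With the same vocabulary, the empty context covers no non-empty instance of $\B_A$. By Theorem~\ref{thm:cover}, $\C_0$ transports to $\B_A$ over $\Sigma$ exactly when $A$ is not inhabited. This gives (2).

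For (3) we use second-order unification, which is recursively enumerable and undecidable~\cite{goldfarb}. Let $s_1=t_1,\ldots,s_k=t_k$, with $k\geq1$, be equations over a finite first-order language that has an individual constant $e$. Let $\Sigma$ declare this language over a type $\iota$, together with
\[
\cn{eq}:\iota\to\iota\to\Type,\quad
\cn{refl}:\Pi x{:}\iota.\,\cn{eq}\ x\ x,\quad
p:\Pi x{:}\iota.\,\Pi x'{:}\iota.\,\cn{eq}\ x\ x'\to\Type .
\]
Let $\C'$ have a single block. Its parameters are the unknowns, and its declarations are $y_i:p\ s_i\ t_i\ (\cn{refl}\ s_i)$ for $1\leq i\leq k$. Take the least preorder that $\Sigma$ obeys, and let $S^-$ and $S^+$ contain all families.

A unifier can be made ground using $e$, and it then yields a well-formed instance of the block. Conversely, a well-formed instance over any extension provides a $\theta$ with $s_i\theta=t_i\theta$ for all $i$. Replace every name in $\theta$, and every constant outside the language, by the term $\lambda\vec z.e$ of the same arity. This preserves the equations and produces a second-order unifier. By Theorem~\ref{thm:cover}, $\C_0$ transports to $\C'$ over every extension exactly when there is no unifier.
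\end{proof}

\section{Applying the Proof Rule}\label{sec:use}

We use the signature of Example~\ref{ex:unsound}, together with $\cn{tp}:\Type$, $\cn{arr}:\cn{tp}\to\cn{tp}\to\cn{tp}$ and $\cn{of}:\cn{tm}\to\cn{tp}\to\Type$, and the least preorder that it obeys. All the schemas below fall under Theorem~\ref{thm:decide}. Condition (J1) fails in each of the first four situations, so the inclusion in Theorem~\ref{thm:main}(3) is proper.

Consider first the usual schema for typing and the block that arises for a recursive function:
\begin{align*}
\C&=\{T\}(x:\cn{tm},\,u:\cn{of}\ x\ T),\\
\C'&=\{T_1,T_2\}(f:\cn{tm},\,x:\cn{tm},\,u:\cn{of}\ f\ (\cn{arr}\ T_1\ T_2),\,v:\cn{of}\ x\ T_1).
\end{align*}
The generic instance replaces $T_1$ and $T_2$ by constants of type $\cn{tp}$. Listing its bindings in the order $f,u,x,v$ gives a well-formed instance of $\C$ with two blocks. This is a cover for every vocabulary, so every theorem proved for $\C$ holds for $\C'$.

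Next, the existence of sums is proved for $\C_0$ with the body
\begin{multline*}
\forall N_1.\forall N_2.\ \atm{\Gamma}{N_1}{\cn{nat}}\supset\atm{\Gamma}{N_2}{\cn{nat}}\supset{}\\
\exists N_3.\exists D.\ \atm{\Gamma}{D}{\cn{plus}\ N_1\ N_2\ N_3}.
\end{multline*}
Its least vocabulary is $(\{\cn{nat}\},\{\cn{nat},\cn{plus}\})$, and $F^\bot$ is valid. The rule transports it to $\C_{\cn{size}}$, as in~\cite{jn}. It also transports it to the schema $\{K_1,K_2,K_3\}(h:\cn{plus}\ K_1\ K_2\ K_3)$, because $\cn{plus}$ is not in $S^-$.

Third, a cover may add bindings. If $\cn{size}\notin S^+$, then $\C_{\cn{size}}$ subsumes $\{\}(x:\cn{tm})$. A theorem about terms that was proved in the presence of size assumptions can thus be freed of them.

Fourth, explicit bindings no longer prevent deletion. The formula
\[
\forall N.\ \atm{\Gamma,n:\cn{nat}}{N}{\cn{nat}}\supset\atm{\Gamma,n:\cn{nat}}{\cn s\ N}{\cn{nat}}
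\]
fits $(\{\cn{nat}\},\{\cn{nat}\})$, since its antecedent is a guard that binds $n$. It is transported from $\C_0$ to $\C_{\cn{size}}$.

A last example shows why the generic constants must be raised. Let $S^-$ and $S^+$ contain all families, and let
\[
\C=\{M\}(y:\cn{size}\ M\ \cn z,\,x:\cn{tm}),\qquad
\C'=\{M\}(x:\cn{tm},\,y:\cn{size}\ M\ \cn z).
\]
If $M$ were replaced by a plain constant, the two blocks would differ only by a harmless exchange. The generic instance of $\C'$ is, however, $x:\cn{tm},\,y:\cn{size}\ (c_M\,x)\ \cn z$, and this has no cover. The rule is right to reject the pair, since the instance of $\C'$ in which $M$ is $x$ has no cover either.

\section{Conclusion}

We have based transportation on covering the generic instance of each target block. For strict target schemas, the resulting condition is necessary and sufficient for transporting all formulas with a given vocabulary over all extensions of the signature. It is decidable for the pattern schemas of Theorem~\ref{thm:decide}. We have not implemented the rule. We also leave open whether a comparable characterization holds when $S^-$ is not required to account for the parameters of the source schema.

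The closest work is that of Johnson and Nadathur~\cite{jn}. The formulation of the problem in \logic, the separate treatment of ill-formed instances and the plan of assembling a context block by block are theirs, and condition (D) is a version of their deletion condition. The regular worlds of Twelf~\cite{ps99,schurmann} are the origin of context schemas. Harper and Licata~\cite{hl} transport Twelf metatheorems by \emph{world subsumption}, which asks that each context of one world agree with some context of the other on the relevant bindings. This already allows irrelevant bindings to be added as well as removed. It is the precursor of the sufficiency half of Theorem~\ref{thm:cover} in the case $S^-=S^+$. As noted in~\cite{jn}, that work does not specify how the condition is to be determined. Schema subsumption in Beluga is discussed by Felty, Momigliano and Pientka~\cite{fmp}, and Gaulin and Pientka~\cite{gp} relate schemas through refinements. We know of no completeness theorem for these mechanisms. Dependency analyses that are finer than subordination have been studied for Abella~\cite{wc,michaelson}; our completeness result is relative to the chosen preorder and does not account for them.

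Some of our tools are adapted from other settings. The use of polarity follows Lyndon's preservation theorem~\cite{lyndon}. Testing a single instance in which variables have become new constants is the method of Chandra and Merlin for conjunctive queries~\cite{cm}. What is new here is the exact characterization of transportation that these ideas yield in LF, its reduction to one generic instance for each strict block, and the resulting complexity bounds.

\end{document}
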